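# Transfer and Creation of Diversity by Negative Guidance in Multiscale Gaussian Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) moves class means apart but shrinks the variance within each class. Ventura et al. showed that, at a given variance scale, a final window of negative guidance can enlarge both. We ask whether one schedule can do so at every scale at once. We answer in their jointly Gaussian model, with commuting covariances, exact scores, the stochastic sampler and guidance levels $w\ge-1$. A direction of the data is described by its conditional and unconditional variances $s<r$. As $r/s\to1$, a sum rule equates the separation gained at one scale with the variance lost at coarser scales, so no schedule works for all $(s,r)$. On the directions with $r/s\ge\kappa>1$, one negative window never covers all scales, but two do. If the variances span a ratio $K$ and the guidance level is capped, early-high schedules achieve a uniform gain only of order $1/K$. Order $\log K$ windows are necessary and sufficient for a gain independent of $K$. Finally, we consider the largest constant guidance level whose separation a bounded schedule can match at all scales without losing variance. It lies strictly between $0$ and $2$, and it is asymptotic to $\frac{\pi^4}{45}\,\varepsilon/\log^2(1/\varepsilon)$ as $\varepsilon=\log\kappa\to0$. Log-periodic combs approach this constant.

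## 1 Introduction

Classifier-free guidance [2] strengthens the conditioning of a diffusion model at a cost in sample diversity. Ventura, Achilli, Ambrogioni and Lucibello [1] describe this trade-off through two distortions: the conditional mean expands and the conditional variance contracts. They also propose a remedy. If the guidance level is positive at high noise and negative at low noise, the mean and the variance can expand together.

Their phase diagrams are drawn for one pair of variances at a time. The covariance eigenvalues of images span many orders of magnitude, and a scalar schedule acts on all of them. Appendix E.2 of [1] observes that the benefit of the window depends on the direction. This suggests a question. *Does negative guidance create diversity, or does it move the loss to other scales? Can one schedule improve separation and diversity in every direction?*

We find that both mechanisms are present. To first order in the guidance level, a schedule only transfers the loss between scales. At second order it creates variance, and suitably placed sign changes let this effect dominate.

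### 1.1 Related Works

**Guidance schedules.** Interval, monotone and peaked schedules are studied in [3, 4, 5]. Schedules are fitted to distributional criteria in [6, 7], and [8] assigns different guidance levels to different frequency bands. The negative window, and the goal of expanding both mean and variance, come from [1], which is the closest work to ours. To our knowledge, none of these works determines what a scalar schedule can guarantee over a whole spectrum.

**Analytical works on guidance.** Distortions are computed for Gaussians and their mixtures in [9, 10, 11], and for Gaussians with commuting covariances in [1, 12, 13]. Metzer et al. [14] bound the alignment attainable at a given divergence from the conditional law. Their bound covers all samplers but does not resolve individual directions.

**Control theory and Fourier analysis.** Our sum rule is analogous to Bode's sensitivity integral [15]. Short pulses with vanishing moments are a standard device in singular optimal control [16], and the use of fast oscillation goes back to vibrational control [17]. Our sharp upper bound uses the positivity argument of linear programming bounds [18]. Its test measure is a form of the classical extremal one-sided approximation of $|x|$; see [19, 20].

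### 1.2 Our contributions

All results concern the Gaussian model and the sampler of Section 2, with $w\ge-1$.

(i) We prove a sum rule for weakly conditioned directions. We also show that no single negative window gives both gains at all scales, whatever the ratio $r/s$ (Results 1 and 2).

(ii) We show that two windows give both gains in every direction with $r/s\ge\kappa>1$. For capped guidance we determine, up to constants, how many windows a uniform gain requires (Results 3 and 4).

(iii) We bound the best uniform gain over all bounded schedules, and find its exact asymptotics as $\kappa\to1$ (Result 5).

## 2 Generative Diffusion and Scheduled Guidance

As in [1], the forward process is variance-exploding. Samples come from the backward SDE

$$
d\mathbf x_t=-\big[(1+w(t))\nabla\log p_t(\mathbf x_t|\mathbf c)-w(t)\nabla\log p_t(\mathbf x_t)\big]dt+d\mathbf W_t, \tag{1}
$$

started from $\mathbf x_T\sim\mathcal N(0,TI)$, in the limit $T\to\infty$.

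A *schedule* is a measurable function $w:[0,\infty)\to[-1,\infty)$ that is bounded on bounded sets. The floor $-1$ is unconditional sampling and is also the floor used in [1]. We identify schedules that agree almost everywhere.

A schedule has *at most $n$ negative windows* if $w\le0$ on some union of at most $n$ intervals and $w\ge0$ elsewhere. It is *early-high* if, for some $t_*\in[0,\infty]$, it satisfies $w\le0$ for $t<t_*$ and $w\ge0$ for $t>t_*$. This class contains the linear schedules $w_0+\omega t$ analyzed in [1] and the negative-window step schedules tested there.

The pair $(\mathbf c,\mathbf x)$ is centered and jointly Gaussian. Following [1, 12], we assume that the conditional covariance $\Sigma_{x|c}\succ0$ commutes with the unconditional covariance $\Sigma_{xx}$. Along a common eigenvector their eigenvalues satisfy $s\le r$. If $s=r$, the coordinate is independent of the class and guidance leaves it unchanged. We therefore call a pair $0<s<r$ a *direction*. Its *scale* is $s$, and $r/s$ measures how strongly it depends on the class.

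## 3 Generative Distortions across Scales

### 3.1 One Direction, Any Schedule

Fix a direction. Let $x_t$ be the corresponding coordinate and $\mu$ its conditional mean. Define

$$
g(t)=\frac1{s+t}-\frac1{r+t},\qquad V(t)=\int_0^t w\,g,\qquad G=V(\infty)\in(-\infty,\infty].
$$

Since $\int_0^\infty g=\log(r/s)$ and $w\ge-1$, we always have $e^{-V}\le r/s$.

In the variable $\zeta_t=\frac{x_t-\mu}{s+t}-\frac{\mu}{r-s}$, Eq. (1) reads $d\zeta_t=wg\,\zeta_t\,dt+dW_t/(s+t)$. Hence $d(e^{-V}\zeta_t)=e^{-V}dW_t/(s+t)$. Moreover, $\zeta_T\to-\mu/(r-s)$ in $L^2$. The output is therefore $\mathcal N(\lambda\mu,\Lambda s)$, with

$$
\lambda=1+\frac{s}{r-s}\big(1-e^{-G}\big),\qquad 
\Lambda=\int_0^\infty\frac{s}{(s+t)^2}\,e^{-2V(t)}\,dt. \tag{2}
$$

For constant $w$ these are the distortion weights of [1]. The goal set there is $\lambda>1$ (class separation) together with $\Lambda\ge1$ (sample diversity).

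The mean is the same as under constant guidance at the *effective level*

$$
w_{\rm eff}(s,r)=\frac{G}{\log(r/s)}.
$$

For example, $w_0+\omega t$ with $\omega>0$ has $G=\infty$. In the limit $T\to\infty$ it gives $\lambda=r/(r-s)$, whatever $w_0$ and $\omega$ are.

For a single direction, the step schedule of [1] is optimal. Indeed, if $-1\le w\le W$ and $G$ is prescribed, then

$$
V(t)\ge\max\Big\{-\int_0^tg,\;G-W\int_t^\infty g\Big\}.
$$

Equality holds for the early-high schedule with values $-1$ and $W$, which thus maximizes $\Lambda$. The obstructions below arise only when one schedule must serve several directions.

We will use two other forms of (2). Integration by parts gives

$$
\Lambda-1=-2g(0)\int_0^\infty w\,\rho\,dt,\qquad 
\rho(t)=\frac{s^2r\,e^{-2V(t)}}{(s+t)^2(r+t)}. \tag{3}
$$

Next, let $f(z)=\int_0^\infty w(t)(z+t)^{-2}dt$. Then

$$
G=\int_s^rf(z)\,dz,\qquad w_{\rm eff}\ge\inf_{s\le z\le r}zf(z). \tag{4}
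$$

For bounded $w$, separating the linear part of $e^{-2V}$ gives

$$
\Lambda-1=-2\int_0^\infty\frac{s\,wg}{s+t}\,dt+\Pi
=2s\Big[\frac1{r-s}\int_s^rf-f(s)\Big]+\Pi, \tag{5}
$$

where

$$
\Pi=\int_0^\infty\frac{s}{(s+t)^2}\big(e^{-2V}-1+2V\big)\,dt\ \ge0.
$$

We call the first term of (5) the *transfer term* and $\Pi$ the *creation term*. Finally, the problem is scale invariant: the schedule $w(t/\tau)$ acts on $(s,r)$ as $w$ acts on $(s/\tau,r/\tau)$.

### 3.2 Weak Conditioning, All Scales

By (4) and (5), separation needs $f$ to be positive, while a favorable transfer needs $f$ to increase. Both cannot hold everywhere, because $f$ vanishes at infinity for bounded $w$. As $r\downarrow s$ the creation term becomes negligible and this conflict becomes an identity.

Define the mean gain and the rate of variance loss by

$$
\gamma(s)=\lim_{r\downarrow s}(\lambda-1),\qquad 
\ell(s)=\lim_{r\downarrow s}\frac{1-\Lambda}{\log(r/s)}.
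$$

**Result 1 (A Sum Rule for Distortions).** *For every schedule these limits exist in $(-\infty,\infty]$, and*

$$
\gamma(s)=\int_s^\infty\ell(z)\,\frac{s\,dz}{z^2}. \tag{6}
$$

*If a nonzero schedule has $\Lambda\ge1$ in all directions with $s\ge s_0$, then it has $\lambda<1$ in all of them.*

The weight in (6) is a probability measure. The gain at one scale is thus exactly an average of the losses at coarser scales. The proof is in Appendix A.1.

### 3.3 Any Conditioning Strength, One Window

Result 1 leaves open the directions with $r/s$ bounded away from $1$, where $\Pi$ contributes. One window is still not enough there. The coarsest scales force $\int w=0$. With a single window, the remaining constraints then fix the sign of $\int w\,t^{-3}$, and that sign shrinks the finest scales. Appendix A.2 gives the details.

**Result 2 (One Window Cannot Cover All Scales).**

*(a) If an early-high schedule has $\lambda>1$ in some direction, then there is $s_0$ such that $\Lambda<1$ in every direction with $s\ge s_0$.*

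*(b) Fix $\kappa>1$. If a schedule with at most one negative window has $\lambda\ge1$ and $\Lambda\ge1$ at $(s,\kappa s)$ for every $s>0$, then $w=0$.*

## 4 Evaluating Multi-Window Strategies

From now on we fix $\kappa>1$ and consider the directions

$$
\mathcal D=\{(s,r):s>0,\ r\ge\kappa s\}.
$$

### 4.1 A Second Window Creates Diversity

Consider a pulse of bounded height and duration $h$. It makes $V$ of order $h$ for a time $h$, so it creates variance of order $h^3$. Three sign changes can reduce the transfer term to order $h^4$, and creation then wins. The exception is at very fine scales, where $\Pi$ decays faster than the transfer term. There the transfer term must itself be positive.

Both requirements are met by the pulse $w_h$ that takes the values

$$
\frac{-1+\theta h}{4},\qquad\frac{3-2\theta h}{4},\qquad\frac{-3+\theta h}{4},\qquad\frac14,
\qquad\quad\theta=\frac92, \tag{7}
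$$

on the intervals $[1+jh,1+(j+1)h)$, $j=0,1,2,3$, and vanishes elsewhere. The verification is in Appendix B.

**Result 3 (Two Windows Cover All Scales).** *Let $0<h\le(1-1/\kappa)/30000$. The schedule $w_h$ has two negative windows, satisfies $|w_h|\le1$, and gives $\lambda>1$ and $\Lambda>1$ throughout $\mathcal D$.*

Take any model of Section 2, in any dimension, whose class-dependent directions lie in $\mathcal D$. This one schedule increases the distance between any two distinct class means, and its output covariance dominates $\Sigma_{x|c}$.

### 4.2 The Number of Windows Sets the Range

The gain of a single pulse fades at extreme scales, so we now ask for uniform gains. A schedule has *free guidance $\eta$* on a set of directions if $\Lambda\ge1$ and $w_{\rm eff}\ge\eta$ throughout that set. It then separates the classes at least as much as constant guidance $\eta$ does, and it loses no variance. For $K\ge\kappa$, let

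$$
\mathcal D_K=\{(s,r)\in\mathcal D:\ s\ge1,\ r\le K\}.
$$

Pulses can be chained. Suppose $w$ is a bounded sum of schedules supported on disjoint intervals with left endpoints $\tau_j$. Let $G_j$ and $\Lambda_j$ refer to the individual summands. Splitting the integral in (3) gives

$$
G=\sum_jG_j,\qquad \Lambda-1=\sum_je^{-2V(\tau_j)}(\Lambda_j-1). \tag{8}
$$

Rescaled copies of $w_h$ therefore never cancel each other's gains. Conversely, a long stretch of constant sign allows almost no free guidance at the scales in its middle. Appendix C makes both statements quantitative.

**Result 4 (Uniform Gains Need Logarithmically Many Windows).** *Fix $\kappa>1$ and $W\ge1$, and consider schedules with $-1\le w\le W$. There are $c,C>0$, depending only on $\kappa$ and $W$, such that the following holds for all $K\ge\kappa$.*

*(a) Over early-high schedules, the supremum of the free guidance on $\mathcal D_K$ lies between $c/K$ and $C/K$.*

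*(b) Over schedules with at most $n\ge2$ negative windows, it lies between $c\,K^{-3/(4\lfloor n/2\rfloor)}$ and $C\,K^{-1/(8n+4)}$.*

*In particular, order $\log K$ windows are necessary and sufficient to keep the free guidance bounded away from zero as $K\to\infty$.*

### 4.3 The Optimal Gain

Let $w^*(\kappa)$ be the supremum of the free guidance on all of $\mathcal D$, over all bounded schedules. Write $\varepsilon=\log\kappa$.

We first describe the balance that determines $w^*$ for small $\varepsilon$. Consider a *comb*: a schedule with period $p$ in $\log t$ and mean $\eta$, which stays near $-1$ except for one short positive tooth per period. At $r=\kappa s$, it has three effects on the variance.

- Its mean costs about $\varepsilon\eta$.
- Its oscillation creates about $\varepsilon^2p^2/180$.
- Its oscillation leaves a ripple in the transfer term, of size roughly $\varepsilon e^{-2\pi^2/p}$.

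Creation favors a long period, while the ripple limits the period to about $2\pi^2/\log(1/\varepsilon)$. Appendix D proves these estimates and shows that no bounded schedule, periodic or not, does asymptotically better.

**Result 5 (Optimal Free Guidance).** *For every $\kappa>1$,*

$$
0<w^*(\kappa)\le\tfrac12+\sqrt2.
$$

*As $\varepsilon=\log\kappa\to0$,*

$$
w^*(\kappa)=\Big(\frac{\pi^4}{45}+o(1)\Big)\frac{\varepsilon}{\log^2(1/\varepsilon)}, \tag{9}
$$

*and the constant is approached by two-valued combs.*

The bound $\frac12+\sqrt2$ holds however high the positive part of the schedule is. In this model, the separation of the levels $w\in[5,10]$ discussed in [1] therefore cannot be had at all scales without losing variance somewhere.

## 5 Conclusions

In the commuting Gaussian model, the negative window of [1] is optimal for one direction under a cap on the guidance level. Across scales it pushes the loss of diversity toward the coarse directions, and its uniform benefit falls as the inverse of the spectral range. On directions with $r/s\ge\kappa>1$, a second window gives both gains at every scale. Repeating the windows periodically in $\log t$ makes the gain in separation uniform, and this is asymptotically optimal as $\kappa\to1$.

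**Limitations & Future Work.** The constructions assume Gaussian data, commuting covariances, exact scores and the continuous-time stochastic sampler. The impossibility results concern scalar schedules, so they do not restrict frequency-dependent guidance such as [8]. The pulse of Result 3 proves existence, and its guaranteed gain is very small. The exponents in Result 4(b) match only up to a constant factor, and we do not know the value of $w^*(\kappa)$ at fixed $\kappa$. We have not tested combs on trained models.

# Appendices

We write $w_\pm$ for the positive and negative parts of $w$.

## A Obstructions

### A.1 Proof of Result 1

By (2) and (3),

$$
\lambda-1=s\int_0^\infty\frac{w\,e^{-V}\,dt}{(s+t)(r+t)},\qquad 
1-\Lambda=2s(r-s)\int_0^\infty\frac{w\,e^{-2V}\,dt}{(s+t)^2(r+t)}.
$$

As $r\downarrow s$, we have $V\to0$ pointwise. For $r\le2s$, each integrand is bounded in modulus by four times its limit. Dominated convergence applies to $w_-$. For $w_+$ we use dominated convergence if the limiting integral is finite, and Fatou's lemma otherwise. Thus

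$$
\gamma(s)=sf(s),\qquad \ell(s)=2s^2\int_0^\infty\frac{w\,dt}{(s+t)^3}.
$$

Tonelli's theorem, applied to $w_\pm$, gives $f(s)=\int_s^\infty\ell(z)z^{-2}dz$. This is (6).

Suppose $\Lambda\ge1$ for all $r>s\ge s_0>0$. Then $\ell\le0$ on $[s_0,\infty)$, so $f$ is finite, nonpositive and nondecreasing there.

If $f(s_1)=0$ for some $s_1\ge s_0$, then $f$ vanishes on $[s_1,\infty)$. Differentiating at a point $z>s_1$ gives $\int w(t)(z+t)^{-j}dt=0$ for all $j\ge2$. The Weierstrass theorem in the variable $1/(z+t)$ then yields $w=0$. For a nonzero schedule, therefore, $f<0$ on $[s_0,\infty)$, and (4) gives $\lambda<1$. ∎

### A.2 Proof of Result 2

**(a)** Since $G>0$ in some direction, $t_*$ is finite. As $g$ is decreasing, $0<G\le g(t_*)\int_0^\infty w$. Choose a finite $T\ge t_*$ with $\int_0^Tw>0$.

On $[0,T]$ we have $|V|\le s^{-1}\int_0^T|w|$. Hence $\rho\to1$ as $s\to\infty$, uniformly in $t\le T$ and $r>s$. For large $s$ this gives $\int_0^\infty w\rho\ge\int_0^Tw\rho>0$, and (3) implies $\Lambda<1$.

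**(b)** Let the window have endpoints $0\le t_1\le t_2\le\infty$, and put $r=\kappa s$. The hypotheses say that $G\ge0$ and $\int w\rho\le0$ for every $s$.

*The total mass vanishes.* The schedule has one sign near infinity, so $m=\int_0^\infty w$ exists in $[-\infty,\infty]$. As $s\uparrow\infty$, the ratio $g(t)/g(0)$ increases to $1$. Hence $m=\lim G/g(0)\ge0$, and in particular $w_-$ is integrable.

In the same limit $\rho\to1$ pointwise, with $\rho\le\kappa^2$. Fatou's lemma gives $m\le\liminf\int w\rho\le0$. So $w$ is integrable and $m=0$.

*The second primitive is nonnegative.* Let $\Omega(t)=\int_0^tw$. It is successively nondecreasing, nonincreasing and nondecreasing, and it vanishes at $0$ and $\infty$. It is therefore nonnegative up to some time, possibly infinite, and nonpositive afterwards.

Integration by parts gives $G=\int\Omega\,|g'|$. The ratio $g'(t)/g'(0)$ also increases to $1$ as $s\uparrow\infty$, so $\int_0^\infty\Omega\in[0,\infty]$. With the sign pattern of $\Omega$, this gives $\psi(t):=\int_0^t\Omega\ge0$ for all $t$.

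*Fine scales shrink.* Suppose $w\ne0$, so that $\psi\not\equiv0$. Then $t_1>0$, since otherwise $\Omega\le0$. For $\delta>0$, two integrations by parts give

$$
\int_0^\infty \frac{w\,dt}{(\delta+t)^{3}}=12\int_0^\infty\frac{\psi\,dt}{(\delta+t)^{5}}.
$$

Because $w_-$ vanishes near $0$, we may let $\delta\downarrow0$. We obtain $J:=\int w\,t^{-3}dt\in(0,\infty]$.

On $[0,t_1]$ we have $w\ge0$ and $V\le V(t_1)$. Hence

$$
\frac{e^{2V(t_1)}}{s^2r}\int_0^\infty w\rho\ \ge\ 
\int_0^{t_1}\frac{w\,dt}{(s+t)^2(r+t)}+\int_{t_1}^\infty\frac{w\,e^{2V(t_1)-2V(t)}}{(s+t)^2(r+t)}\,dt.
$$

For $t\ge t_1$ we have $|V(t)-V(t_1)|\le(r-s)\|w\|_1/t_1^2$. The right side therefore tends to $J>0$ as $s\downarrow0$. This contradicts $\int w\rho\le0$. ∎

## B The Two-Window Pulse

We prove Result 3. Let $\Delta F(t)=F(t+h)-F(t)$. For smooth $F$, the mean value theorem gives $\tau,\tau'\in[1,1+4h]$ such that

$$
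\int w_hF=\frac14\int_1^{1+h}\big(\Delta^3F+\theta h\,\Delta^2F\big)\,dt=\frac{h^4}{4}\big[F'''(\tau)+\theta F''(\tau')\big].
$$

Take $F=\prod_{i=1}^m(t+z_i)^{-1}$, with $m\le3$ and $0<z_i\le r$. Then $F''$ is a positive combination of products of $m+2$ such factors. Consequently

$$
\frac{m+2}{t+r}\le-\frac{F'''(t)}{F''(t)}\le m+2\qquad(t\ge1).
$$

Since $h\le10^{-3}$, the function $F''$ varies on $[1,1+4h]$ by a factor of at most $e^{20h}\le1.03$. Thus

$$
\int w_hF=\frac{h^4}{4}F''(\tau')\,(\theta-R),\qquad 
\frac{m+2}{1.03\,(1.004+r)}\le R\le1.03\,(m+2). \tag{10}
$$

**The mean.** For $F=(z+t)^{-2}$ we have $R\le4.12$. Hence

$$
f(z)\ge\frac{h^4}{2(1+z)^4}\qquad\text{for all }z>0. \tag{11}
$$

By (4), $\lambda>1$ in every direction.

**The variance for $r\le1/20$.** The transfer term equals $-2s(r-s)\int w_hF$, with $F=(s+t)^{-2}(r+t)^{-1}$. Here (10) gives $R\ge5/(1.03\cdot1.054)>4.6>\theta$. The transfer term is positive, so $\Lambda>1$.

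**The variance for $r>1/20$.** For the same $F$ we have $R\ge0$ and $F''(\tau')\le12(1+s)^{-4}(1+r)^{-1}$. The transfer term is therefore at least $-27h^4s\,g(1)/(1+s)^3$.

On $[1,1+h]$ we have $V(t)\le-g(1)(t-1)/5$. Since $e^{-2V}-1+2V\ge2V^2$ for $V\le0$, this interval alone gives

$$
\Pi\ge\frac{s\,g(1)^2h^3}{40(1+s)^2}.
$$

Finally, $(1+s)g(1)=(r-s)/(1+r)\ge(1-1/\kappa)/21$. Combining these bounds,

$$
\Lambda-1\ge\frac{s\,g(1)\,h^3}{(1+s)^3}\Big[\frac{1-1/\kappa}{840}-27h\Big]>0.\qquad∎
$$

## C Counting Windows

We prove Result 4. Constants depend only on $\kappa$ and $W$.

### C.1 Early-high schedules

**Upper bound.** Let $\rho$ be the weight in (3) for the direction $(K/\kappa,K)$, so that $\int w\rho\le0$. Let $g_1$ be the kernel $g$ of the direction $(1,\kappa)$. Almost everywhere,

$$
-(\log\rho)'\le\frac{(2W+3)\kappa}{K},\qquad -(\log g_1)'\ge\frac1{1+t}.
$$

Hence $g_1/\rho$ is nonincreasing on $[0,T]$, where $1+T=\max\{1,K/((2W+3)\kappa)\}$.

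If $t_*<T$, the sign pattern of $w$ gives

$$
\int_0^Twg_1\le\frac{g_1(t_*)}{\rho(t_*)}\int_0^Tw\rho\le\frac{g_1(t_*)}{\rho(t_*)}\int_0^\infty w\rho\le0.
$$

If $t_*\ge T$, the inequality $\int_0^Twg_1\le0$ is immediate. In both cases

$$
G(1,\kappa)\le W\int_T^\infty g_1\le\frac{W(\kappa-1)}{1+T}\le \frac CK.
$$

**Lower bound.** Let $w^0$ equal $-1/3$ on $[1,2)$, equal $1$ on $[2,4)$, and vanish elsewhere. Then $\int w^0t^{-2}=1/12$ and $\int w^0t^{-3}=-1/32$.

By continuity there is $\delta>0$ such that $f\ge1/24$ on $(0,\delta]$ and the transfer term is positive whenever $r\le\delta$. By (4) and scale invariance, $w^0(\delta t/K)$ has free guidance $\delta/(24K)$ on $\mathcal D_K$.

### C.2 Schedules with $n$ windows

**Lower bound.** Put $h=(1-1/\kappa)/30000$, $m=\lfloor n/2\rfloor$ and $q=\max\{2,K^{1/m}\}$. Take

$$
w(t)=\sum_{j=1}^mw_h(t/\tau_j),\qquad\tau_j=q^{\,j-1/4}.
$$

The supports are disjoint, so (8) and Result 3 give $\Lambda>1$ on $\mathcal D$.

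For each $z\in[1,K]$ there is $j$ with $x=z/\tau_j\in[q^{-3/4},q^{1/4}]$. Every pulse contributes positively to $f$, so (11) yields

$$
zf(z)\ge\frac{h^4x}{2(1+x)^4}\ge\frac{h^4}{32}\,q^{-3/4}\ge\frac{h^4}{64}\,K^{-3/(4m)}.
$$

Now apply (4).

**Upper bound.** The range $[1,K]$ contains an interval $(t_1,t_2)$ on which $w$ has one sign, with $t_2/t_1=Q:=K^{1/(2n+1)}$. If $Q\le\kappa$, the claim follows from $w_{\rm eff}\le W$.

Otherwise take $s=\sqrt{t_1t_2/\kappa}$ and $r=\kappa s$. This direction lies in $\mathcal D_K$, and

$$
\int_{(t_1,t_2)^c}g\le\frac{t_1}s+\frac r{t_2}\le CQ^{-1/2}.
$$

If $w\le0$ on $(t_1,t_2)$, then $G\le CQ^{-1/2}$. If $w\ge0$ there, we use (3), $\Lambda\ge1$ and $\kappa^{-2W}\le e^{-2V}\le\kappa^2$ to get

$$
\int\frac{s}{s+t}\,w_+g\le C\int w_-g\le CQ^{-1/2}.
$$

Splitting $\int w_+g$ at $t=sQ^{1/4}$ then gives

$$
G\le C(1+Q^{1/4})Q^{-1/2}+W\kappa Q^{-1/4}\le C'Q^{-1/4}.\qquad∎
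$$

## D Optimal Free Guidance

We prove Result 5 in logarithmic time. Put

$$
v(x)=w(e^x),\qquad y=\log s,\qquad\vartheta=1-\frac sr,\qquad u(x)=\frac{e^x}{1+e^x}.
$$

With $t=se^x$, the kernel $t\,g(t)$ becomes

$$
k(x)=\frac{\vartheta e^x}{(1+e^x)(1+(1-\vartheta)e^x)}=\frac{\vartheta u'}{1-\vartheta u}.
$$

It satisfies $\vartheta u'\le k\le\vartheta u$, $|k'|\le k$ and $|k''|\le2k$. Regarding $V$ as a function of $x$, we have

$$
V(x)=\int_{-\infty}^xv(y+z)k(z)\,dz,\qquad 
\Lambda=\int_{\mathbb R}u'e^{-2V}dx,\qquad 
w_{\rm eff}=\frac{V(\infty)}{\int k}. \tag{12}
$$

The transfer term is $-2\int v(y+x)(1-u)k\,dx$. We will also use

$$
\int_{\mathbb R}(u')^3dx=\int_0^1u^2(1-u)^2du=\frac1{30}.
$$

### D.1 Bounds for every $\kappa$

By (8), (11) and Result 3, the schedule $\sum_{j\in\mathbb Z}w_h(t/2^j)$ has positive free guidance on $\mathcal D$. Hence $w^*>0$.

Now suppose a bounded schedule has free guidance $\eta>\frac12+\sqrt2$. Choose $A$ with $\frac32+\sqrt2<A<1+\eta$.

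Integrating $w_{\rm eff}(e^y,\kappa e^y)\ge\eta$ over $y\in[0,L]$ gives $\int_0^Lv\ge\eta L-O(1)$. Thus $\int_0^L(1+v-A)$ tends to infinity, and it attains its minimum over $L\ge0$ at some $L_0$. With $t_0=e^{L_0}$,

$$
\int_{t_0}^t(1+w(\tau))\frac{d\tau}{\tau}\ge A\log\frac t{t_0}\qquad(t\ge t_0).
$$

Let $a=\sqrt2-1$ and $s=t_0/a$. For large $r$, put $t_1=r/a$. The function $tg(t)=(r-s)/(s+r+t+sr/t)$ is at least $t_0g(t_0)$ on $[t_0,t_1]$. As $r\to\infty$,

$$
b:=2At_0g(t_0)\longrightarrow\frac{2Aa}{1+a}>\frac1{1-a}.
$$

Using $\int_0^tg=\log\frac{r(s+t)}{s(r+t)}$ in (2), and splitting the integral at $t_0$ and $t_1$, we obtain

$$
\Lambda=\frac1s\int_0^\infty\frac{r^2}{(r+t)^2}\,e^{-2\int_0^t(1+w)g}\,dt
\le a+\frac{a}{b-1}+\frac rs\Big(\frac{t_1}{t_0}\Big)^{-b}.
$$

The last term tends to zero, and the limit of $ab/(b-1)$ is less than $1$. So $\Lambda<1$ for large $r$, a contradiction.

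### D.2 Combs: the lower bound in (9)

Let $\phi$ be the continuous, $p$-periodic function of mean zero that has slope $B$ on one interval of length $p/(1+B)$ per period, and slope $-1$ on the rest. Its mean square is

$$
\langle\phi^2\rangle=\frac{p^2}{12}\Big(\frac B{1+B}\Big)^2.
$$

Take $v=\eta+\phi'$, with $p\le1$ and $0\le\eta\le p^2$. The following estimates are uniform over all directions.

**Linear terms.** Let $F$ be $k$ or $(1-u)k$, and fix $a\in(0,\pi)$. The function $F$ is analytic in $|\operatorname{Im}x|<\pi$ and decays exponentially. For $z>0$ we have $|1+ze^{\pm ia}|\ge(1+z)\cos(a/2)$. Shifting the contour therefore gives

$$
|\hat F(\xi)|\le\cos^{-3}(a/2)\,e^{-a|\xi|}\int F.
$$

The function $\phi'$ has mean zero, and its Fourier coefficients are at most $\langle|\phi'|\rangle\le2$ in modulus. Summing over the frequencies $2\pi j/p$,

$$
\Big|\int\phi'(y+x)F(x)\,dx\Big|\le e_p\int F,\qquad e_p=C_ae^{-2\pi a/p}.
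$$

Also $\int(1-u)k=\vartheta\int_0^1\frac{1-u}{1-\vartheta u}du$. The last integral is convex in $\vartheta$, with values $\frac12$ and $1$ at the endpoints, so it is at most $(1+\vartheta)/2$. Hence

$$
w_{\rm eff}\ge\eta-e_p,\qquad \Lambda-1\ge-\vartheta(1+\vartheta)(\eta+e_p)+\Pi. \tag{13}
$$

**The creation term.** Fix $X>0$. The function $\phi$ has a periodic primitive bounded by $p^2$. Two integrations by parts in (12) give

$$
|V(x)-\phi(y+x)k(x)|\le C_X\vartheta p^2\qquad(|x|\le X).
$$

The integrand of $\Pi$ is nonnegative, so we may restrict it to $[-X,X]$ and expand there. This gives

$$
\Pi\ge2\int_{-X}^Xu'k^2\phi(y+x)^2dx-C_X\vartheta^2p^3
\ge2\vartheta^2\langle\phi^2\rangle\int_{-X}^X(u')^3dx-C_X'\vartheta^2p^3.
$$

The second step uses $k\ge\vartheta u'$ and the fact that $\phi^2-\langle\phi^2\rangle$ has a primitive bounded by $p^3$.

Fix $\delta\in(0,\frac12)$ and choose $B$ and $X$ large. Then $\Pi\ge(1-\delta)\vartheta^2p^2/180$ for all small $p$.

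**Choice of parameters.** Set

$$
p=\frac{2\pi^2(1-\delta)}{\log(1/\varepsilon)},\qquad 
a=\pi\Big(1-\frac\delta2\Big),\qquad 
\eta=(1-2\delta)\frac{\varepsilon p^2}{180}.
$$

Then $e_p=O(\varepsilon^{1+\delta/2})=o(\eta)$. On $\mathcal D$ we have $\vartheta/(1+\vartheta)\ge(1-o(1))\varepsilon$. So (13) gives $\Lambda\ge1$ throughout $\mathcal D$ for small $\varepsilon$, and $w^*\ge(1-o(1))\eta$. Letting $\delta\downarrow0$ yields the constant $4\pi^4/180=\pi^4/45$.

### D.3 A test measure

We use Pólya's criterion [21]: a continuous even function that is convex on $[0,\infty)$ and decreases to zero there is the Fourier transform of a finite positive measure.

**Lemma.** *For every $\Xi>0$ there is an even positive measure $\nu$ of total mass $\pi^2/(3\Xi^2)$ such that $\hat\nu(\xi)=-1/\xi^2$ for $|\xi|\ge\Xi$.*

*Proof.* For $j\ge1$, let $\nu_j$ be the positive measure with Fourier transform $(|\xi|+j\Xi)^{-2}$. Put

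$$
\nu(dx)=\sum_{j\ge1}j\,(2-2\cos\Xi x)\,\nu_j(dx).
$$

Its mass is $2\Xi^{-2}\sum_jj\,(j^{-2}-(j+1)^{-2})=2\Xi^{-2}\sum_jj^{-2}=\pi^2/(3\Xi^2)$.

For $\xi\ge\Xi$, write $a_j=(\xi+j\Xi)^{-2}$. Summation by parts gives

$$
\hat\nu(\xi)=\sum_{j\ge1}j\,(2a_j-a_{j+1}-a_{j-1})=-a_0.\qquad∎
$$

### D.4 Arbitrary schedules: the upper bound in (9)

Let a bounded schedule have free guidance $\eta$. We may assume $\eta\ge\varepsilon^2$. We use only the directions $r=\kappa s$, for which $k(x)=u(x)-u(x-\varepsilon)$.

The probability density $k_0=k/\varepsilon$ is the logistic density convolved with the uniform law on $[0,\varepsilon]$. It satisfies $e^{-\varepsilon}u'\le k_0\le e^\varepsilon u'$, and its characteristic function is

$$
m(\xi)=\frac{\pi\xi}{\sinh\pi\xi}\cdot\frac{e^{i\varepsilon\xi}-1}{i\varepsilon\xi}.
$$

Below, $\varepsilon$ is small, and the constants $c,C$ depend neither on $\varepsilon$ nor on the schedule.

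**Step 1: a local mass bound.** Let $A=\int_y^{y+1}(1+v)$. We have $V\ge-\varepsilon$ everywhere, and $V\ge-\varepsilon+c\varepsilon A$ for $x\ge1$. Therefore

$$
1\le\Lambda\le e^{2\varepsilon}\big[1-u(-1)\,(1-e^{-2c\varepsilon A})\big].
$$

This gives $1-e^{-2c\varepsilon A}\le C\varepsilon$, and so $A\le C$. Hence

$$
\sup_y\int_y^{y+1}|v|\le C. \tag{14}
$$

**Step 2: reduction to a periodic schedule.** Replace $v$ by the $L$-periodic extension of its restriction to $[0,L)$. The bound $v\ge-1$ is preserved, and so is (14) with a larger constant.

For $y\in[0,L]$, the replacement changes $V$ by at most $2\|v\|_\infty\int_{|x|\ge\min(y,L-y)}k$. The average of this error over $y$ tends to zero as $L\to\infty$.

Write $\langle\cdot\rangle$ for the average in $y$ over a period, and $P(y)$ for the new $w_{\rm eff}$. For $L$ large enough,

$$
\langle\Lambda\rangle\ge1-\varepsilon^3,\qquad\langle(\eta-P)_+\rangle\le\varepsilon^3. \tag{15}
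$$

Let $v_\xi$, for $\xi\in\frac{2\pi}L\mathbb Z$, be the Fourier coefficients of $v$. Those of $P$ are $m(\xi)v_\xi$. In particular, $v_0=\langle P\rangle\ge\eta-\varepsilon^3>0$.

**Step 3: creation must pay for the mean.** Put $U=V/\varepsilon$, so that $|U|\le C$ by (14). Since $V\ge-\varepsilon$, we have $e^{-2V}\le1-2V+2e^{2\varepsilon}V^2$. Also $\langle U(x)\rangle\ge e^{-\varepsilon}v_0u(x)$ and $\int u'u=\frac12$. Averaging (12) and using (15) gives

$$
v_0\le(1+C\varepsilon)(\varepsilon^2+2\varepsilon Q),\qquad Q=\int u'(x)\,\langle U(x)^2\rangle\,dx. \tag{16}
$$

Since $Q\le C$, it follows that $v_0\le C\varepsilon$.

By Parseval's identity, $Q=\sum_\xi|v_\xi|^2q(\xi)$, where

$$
q(\xi)=\int u'(x)\,\Big|\int_{-\infty}^xe^{i\xi z}k_0(z)\,dz\Big|^2dx\le1.
$$

After two integrations by parts, the inner integral equals $e^{i\xi x}k_0(x)/(i\xi)+O(\xi^{-2})$, uniformly in $x$. Hence

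$$
q(\xi)\le\frac1{\xi^2}\Big(\frac1{30}+C\varepsilon+\frac C{|\xi|}\Big)\qquad(|\xi|\ge1). \tag{17}
$$

**Step 4: low frequencies are negligible.** By (15), $\langle|P|\rangle\le v_0+2\varepsilon^3\le C\varepsilon$. Fix $\delta\in(0,1)$ and set

$$
\Xi=\frac{1-\delta}\pi\log\frac1\varepsilon.
$$

Let $\chi\ge0$ be a smooth cutoff that equals $1$ on $[-\Xi,\Xi]$ and vanishes outside $[-\Xi-1,\Xi+1]$, with $\chi$, $\chi'$ and $\chi''$ bounded by $C$. Define $\Psi$ by $\hat\Psi=\chi/\bar m$.

On the support of $\chi$ we have $\varepsilon|\xi|\le1$. There, $1/m$ and its first two derivatives are bounded by $Ce^{\pi|\xi|}$. It follows that

$$
(1+x^2)|\Psi(x)|\le C\int\big(|\hat\Psi|+|\hat\Psi''|\big)\le Ce^{\pi\Xi}.
$$

With (14), this gives $\|\Psi*v\|_\infty\le Ce^{\pi\Xi}$. By Parseval's identity,

$$
\sum_{|\xi|\le\Xi}|v_\xi|^2\le\sum_\xi\chi(\xi)|v_\xi|^2
=\big\langle P\,\overline{\Psi*v}\big\rangle\le C\varepsilon e^{\pi\Xi}=C\varepsilon^\delta. \tag{18}
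$$

**Step 5: the floor $w\ge-1$ limits the high frequencies.** Since $1+v\ge0$, its autocorrelation is nonnegative. Integrating it against the measure of the Lemma gives

$$
0\le\int\big\langle(1+v(\cdot))(1+v(\cdot+x))\big\rangle\,\nu(dx)
=(1+v_0)^2\hat\nu(0)+\sum_{\xi\ne0}|v_\xi|^2\hat\nu(\xi).
$$

For $|\xi|\le\Xi$ we use $|\hat\nu|\le\hat\nu(0)$ together with (18). The remaining terms satisfy

$$
\sum_{|\xi|>\Xi}\frac{|v_\xi|^2}{\xi^2}\le\frac{\pi^2}{3\Xi^2}\,(1+C\varepsilon^\delta). \tag{19}
$$

**Conclusion.** Combining (17), (18) and (19) gives $Q\le(1+o(1))\,\pi^2/(90\,\Xi^2)$, uniformly over schedules. By (16),

$$
\eta\le v_0+\varepsilon^3\le(1+o(1))\frac{\pi^2\varepsilon}{45\,\Xi^2}
=\frac{1+o(1)}{(1-\delta)^2}\cdot\frac{\pi^4}{45}\cdot\frac{\varepsilon}{\log^2(1/\varepsilon)}.
$$

Letting $\delta\downarrow0$ proves the upper bound in (9) and completes the proof of Result 5. ∎
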